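# Identification and Minimax Rates for Incremental Effects of Time to Treatment in Matched Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The incremental causal effect of Ying, Zhao and Xu is the mean outcome when the hazard of starting treatment is multiplied by $\theta(t)$. We determine how well it can be learned from $n$ matched sets of $m$ subjects who are i.i.d. given an arbitrary shared confounder. Outcomes are bounded and $\theta$ is bounded away from zero and infinity, but we assume neither positivity nor a hazard model. When the confounder is unmeasured, the effect is identified if and only if $\theta$ is almost everywhere nonincreasing with values in $\{1,\dots,m\}$. For every measurable $\theta$ and $m\ge\sup\theta$, the worst-case width of the identified set has order $\rho(m^2)$ for an explicit function $\rho$, and the minimax risk has order $n^{-1/2}+\rho(m\min\{m,\log n\})$. For constant noninteger $\theta$, $\rho(x)$ is proportional to $x^{-\theta}$. The minimax rate is unchanged if the confounder is recorded. It is attained by a product-limit estimator whose risk set is refilled using signed weights.

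## 1 Introduction

Suppose that a health authority wants to predict the result of speeding up vaccination, and has data on pairs of twins. Families differ in their readiness to vaccinate and in their health, for reasons that nobody has recorded. The authority considers three policies:

- double the hazard of vaccination during the first half of follow-up;
- double it during the second half;
- raise it by 50% throughout.

If twins are i.i.d. given their family, our results show that the data identify the effect of the first policy. They do not identify the other two, and families of any other fixed size would not either.

These policies are incremental interventions: they modify each subject's own propensity for treatment (Kennedy, 2019). Ying et al. (2025) introduced the continuous-time version, which multiplies the hazard of treatment initialization by $\theta$. They identified the resulting mean outcome $\psi(\theta)$ without positivity and gave a root-$n$ inverse probability weighted (IPW) estimator. Their results require all confounders to be measured and the conditional cumulative hazard to be estimated consistently. They list unmeasured confounding as an open problem.

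In this paper we find how far these two requirements can be relaxed when confounding is shared within matched sets. We take the $m$ members of a set to be i.i.d. given the confounder, the outcome to lie in $[0,1]$, and $\theta$ to be a measurable function of time with values in some $[a,b]\subset(0,\infty)$. We characterize the identified interventions. For $m\ge b$ we then give upper and lower bounds, matching up to constants, on the worst-case width of the identified set and on the minimax risk. Both are governed by two features of $\theta$: its distance from the positive integers, and how much it later increases.

Section 1.1 discusses positivity and Section 2 reviews earlier work. Section 3 gives the identification result, the estimator and the optimal rates. Section 4 works out examples, and Section 5 concludes. All proofs are in the appendix.

### 1.1 Positivity assumption

Incremental effects avoid positivity because the intervention never creates a treatment time that was impossible before. In matched sets one form of positivity still matters, namely the chance of remaining untreated. Once every member of a set has been treated, the set offers no direct information on later times.

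If that chance is bounded away from zero, sets of size of order $\log n$ suffice for root-$n$ estimation (Section 3.2). Without such a bound, a constant noninteger $\theta$ requires sets of size of order $n^{1/(2\theta)}/\log n$.

## 2 Related Work

Zhao et al. (2026) derived the efficient influence function of $\psi(\theta)$ and uniform confidence bands. They assume no unmeasured confounding, a bounded cumulative hazard and sufficiently accurate nuisance estimates. Schindl et al. (2024) gave minimax lower bounds for exponential tilts of a continuous exposure. Shen et al. (2026) bounded incremental effects under sensitivity models that limit the strength of confounding. We leave its strength unrestricted and require it to be shared.

Matched sets have long been used to eliminate a baseline hazard (Holt and Prentice, 1974). Average effects in short panels are often only partially identified (Chernozhukov et al., 2013). The closest work to ours uses the fact that a group of size $m$ reveals polynomials of degree $m$ in its latent probabilities. Lee and Weidner (2021) use it to bound average effects of a binary treatment without overlap, and Davezies et al. (2021) use it in the fixed effects logit model.

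Polynomial approximation and moment matching are standard tools for nonsmooth functionals (Lepski et al., 1999; Jiao et al., 2015; Wu and Yang, 2016). Zeng et al. (2024) applied moment matching to treatment effects. A change of regime at $m\asymp\log n$ is known for binomial mixtures (Vinayak et al., 2019). Our lower bounds follow this method. For constant $\theta$, with the outcome indicating no treatment, our problem reduces to estimating a fractional moment of a binomial mixing law. For general $\theta(t)$ the target depends on an entire survival curve, and scalar approximation theory does not supply an estimator. To our knowledge, the characterization of identified multipliers and the rates for time-varying multipliers are new.

We borrow three further ideas. An integer power of a survival function is the survival function of a minimum (Lehmann, 1953). The bias of the Kaplan–Meier (1958) estimator arises only when the risk set is exhausted (Gill, 1980). Finally, our refilling scheme was suggested by quantum minimum finding (Dürr and Høyer, 1996) and the conversion of quantum algorithms into polynomials (Beals et al., 2001). No quantum result is used in the proofs.

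## 3 Proposed Approach

### 3.1 Estimand and Identification

Let $T$ be the time to treatment, $Y$ the outcome measured at time $\tau$, and $Y_t$ the potential outcome under treatment at time $t$. The value $t=\tau$ stands for no treatment. A subject's *record* is $(X,Y)$, where $X=T\wedge\tau$. We observe $n$ i.i.d. sets of $m$ records. Each set has a confounder $U$, which is unobserved unless we say otherwise.

**Assumption 1 (Consistency).** $Y=Y_{T\wedge\tau}$.

**Assumption 2 (Shared Confounding).** Given $U$, the $m$ subjects of a set are i.i.d., and each subject's $T$ is independent of that subject's process $(Y_t)_{t\le\tau}$.

**Assumption 3 (Regularity).** The process $Y_t$ is jointly measurable with values in $[0,1]$. Given $U$, the law of $T$ is absolutely continuous on $[0,\tau)$, with hazard $\lambda(t\mid U)$.

Fix a measurable $\theta:[0,\tau)\to[a,b]$, where $0<a\le b<\infty$. Given $U$, draw $T(\theta)$ with hazard $\theta(t)\lambda(t\mid U)$, independently of the potential outcomes. The estimand is
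$$\psi(\theta)=\mathbb E\{Y_{T(\theta)\wedge\tau}\}.$$
This is the estimand of Ying et al. (2025) with $U$ as the covariate, so the intervention scales each set's own hazard.

A *model* is any distribution satisfying Assumptions 1–3. Let $w_m(\theta)$ be the supremum of the difference in $\psi(\theta)$ between two models that give the same law to the $m$ records of a set. This is the worst-case width of the identified set. We call $\psi(\theta)$ *identified* if $w_m(\theta)=0$.

Our estimators are built from a procedure that we call a *run*. It maintains a pool of records, a current time $t$, a weight $W$ and a total $H$, starting from $t=0$, $W=1$, $H=0$. A *step* with pool size $r$ removes the record $(X,Y)$ with the smallest $X$, breaking ties by position, and sets
$$
\alpha=\begin{cases}\theta(X)/r,&X<\tau,\\ 1,&X=\tau,\end{cases}
\qquad H\leftarrow H+W\alpha Y,\qquad W\leftarrow W(1-\alpha),\qquad t\leftarrow X .
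\tag{1}
$$
The run stops when $t=\tau$ or the pool is empty. Thus $W$ is a product-limit estimator with increments multiplied by $\theta$. Its factors may be negative, and we do not truncate them. Write $H_{\rm PL}$ for the final total when the initial pool is the whole set.

**Theorem 1 (Identification).** *Under Assumptions 1–3, for every $m\ge1$, $\psi(\theta)$ is identified if and only if $\theta$ agrees almost everywhere with a nonincreasing function taking values in $\{1,\dots,m\}$. In that case $\psi(\theta)=\mathbb E H_{\rm PL}$.*

In the identified case, the average of $H_{\rm PL}$ over sets is an unbiased mean of bounded i.i.d. variables. Ordinary Wald intervals therefore apply whenever its variance is positive.

### 3.2 Estimation

Let $\mathcal G$ be the set of Lebesgue points of $\theta$ in $(0,\tau)$. It has full measure and contains every continuity point. With $\mathbb N=\{1,2,\dots\}$, define for $t\in\mathcal G$ and $x\ge1$
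$$
\delta(t)=\operatorname{dist}\{\theta(t),\mathbb N\}+\sup_{s\in\mathcal G,\ s\ge t}\{\theta(s)-\theta(t)\},
\qquad
\rho(x)=\sup_{t\in\mathcal G}\ \delta(t)\,x^{-\theta(t)} .
\tag{2}
$$
The function $\rho$ vanishes exactly when $\theta$ is integer valued and nonincreasing on $\mathcal G$. It satisfies
$$
(x/y)^b\rho(x)\le\rho(y)\le\rho(x),\qquad 1\le x\le y .
\tag{3}
$$

We will show that $H_{\rm PL}$ has bias $O\{\rho(m)\}$. To do better, we hold some subjects in reserve and use them to refill the pool. If a fraction $s$ of subjects is still untreated, finding one takes about $1/s$ draws. Signed weights can imitate this search, in expectation, with about $s^{-1/2}$ draws.

Put $A=\lceil4b\rceil+2$ and $r_0=2A$. For an integer $q\ge r_0$ with $16q^4\le m$, put
$$
m_0=\lceil m/2\rceil,\qquad \ell=\lfloor m/(16q^4)\rfloor,\qquad d_r=\lceil q^4/r^2\rceil\quad(r_0\le r\le q).
$$
Start a run with the first $m_0$ subjects. For each $r=q,q-1,\dots,r_0$, schedule a *refill at level $r$* after each of the first four steps taken with pool size $r$. A refill restores the pool size to $r$. Number the refills $1,\dots,I$ in order.

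Each refill at level $r$ has its own batch of reserve subjects, arranged in $Ad_r$ blocks of size $\ell$. The total number of blocks is
$$
4A\sum_{r=r_0}^q d_r\le\frac{8Aq^4}{r_0-1}\le 8q^4,
\tag{4}
$$
so the batches use at most $m/2$ subjects.

At a refill with current time $t$, let $B_k$ indicate that block $k$ contains a record with $X>t$. The refill adds the first such record in the batch to the pool. Define
$$
F=\prod_{k=1}^{Ad_r}\Big(1-\frac{B_k}{z_k}\Big),
\tag{5}
$$
where $z_k$ runs $A$ times through the $d_r$ numbers $1$ and $\sin^2(j\pi/d_r)$, $1\le j<d_r$.

Write $F_i$ for the value of (5) at refill $i$. Put $F_i=1$ if the run has already stopped, and put $F_{I+1}=1$. Let $H^{(i)}$ be the final total of the run that makes refills $1,\dots,i-1$ and no others. Our statistic is
$$
H_q=\sum_{i=1}^{I+1}\Big\{F_i\prod_{k<i}(1-F_k)\Big\}H^{(i)} .
\tag{6}
$$
If batch $i$ has no record with $X>t$, then $F_i=1$ and all later terms are zero. So (6) is always defined.

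**Theorem 2 (Bias and Size).** *Under Assumptions 1–3, for $m\ge b$, there is a constant $C$ depending only on $a,b$ such that*
$$|\mathbb EH_{\rm PL}-\psi(\theta)|\le C\rho(m)\,\mathbb P(\text{all $m$ subjects are treated}),\qquad |H_{\rm PL}|\le C .$$
*For every integer $q\ge r_0$ with $16q^4\le m$,*
$$|\mathbb EH_q-\psi(\theta)|\le C\rho(mq^4),\qquad |H_q|\le 1+Cm^{-a}e^{12q^4}.$$

If $\mathbb P(T\ge\tau\mid U)\ge\kappa>0$, the first bias bound is at most $C\rho(m)(1-\kappa)^m$. This gives the logarithmic set size mentioned in Section 1.1.

### 3.3 Lower Bounds and Optimality

Taking $q^4$ of order $m$ improves the bias bound from $\rho(m)$ to $\rho(m^2)$. No method can improve on this order.

**Theorem 3 (Width of the Identified Set).** *Under Assumptions 1–3, there are $c,C>0$ depending only on $a,b$ such that, for all $m\ge b$,*
$$c\,\rho(m^2)\le w_m(\theta)\le C\,\rho(m^2).$$

With finitely many sets, the size of $H_q$ limits the choice of $q$. Define the minimax risk $\mathcal R_{n,m}(\theta)=\inf_{\hat\psi}\sup\mathbb E|\hat\psi-\psi(\theta)|$, where the supremum is over all models.

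**Theorem 4 (Minimax Rate).** *Under Assumptions 1–3, for all $n\ge3$ and $m\ge b$,*
$$\mathcal R_{n,m}(\theta)\asymp n^{-1/2}+\rho\big(m\min\{m,\log n\}\big),$$
*with constants depending only on $a$, $b$ and $\rho(1)$. The rate is attained by averaging $H_{\rm PL}$, or $H_q$ for a suitable $q$, over the sets. The same rate holds if $U$ is recorded, even if $U$ is known to be uniform on $[0,1]$.*

When $U$ is recorded there is no unmeasured confounding, and the identification theorem of Ying et al. (2025) applies to every $\theta$. Theorem 4 shows that their additional condition on hazard estimation cannot simply be removed. For fixed $m\ge b$ and unrestricted dependence on the covariate, only the multipliers in Theorem 1 admit a uniformly consistent estimator.

## 4 Examples

### 4.1 Rates for Common Interventions

The table evaluates (2) and Theorems 1, 3 and 4 for several multipliers. Nonzero entries for $\rho$ and $w_m$ are orders of magnitude for large arguments.

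| Multiplier $\theta(t)$ | $\rho(x)$ | $w_m(\theta)$ | Root-$n$ rate if and only if |
|---|---|---|---|
| constant integer $k$ | $0$ | $0$ | $m\ge k$ |
| $2$, then $1$ | $0$ | $0$ | $m\ge2$ |
| $1$, then $2$ | $1/x$ | $m^{-2}$ | $m\gtrsim\sqrt n/\log n$ |
| $2-t/\tau$ | $1/(x\log x)$ | $1/(m^2\log m)$ | $m\gtrsim\sqrt n/\log^2n$ |
| constant noninteger $\theta$ | $x^{-\theta}$ | $m^{-2\theta}$ | $m\gtrsim n^{1/(2\theta)}/\log n$ |

Of the eight constant multipliers simulated by Ying et al. (2025), only $2$ and $3$ can be identified from sets of fixed size.

For twins and $\theta\equiv2$, $H_{\rm PL}$ is the outcome of the twin treated first, or of the first-listed twin if neither is treated. IPW with a within-pair Nelson–Aalen estimate is inconsistent even in this case. If $Y\equiv1$ and everyone is treated, it returns $e^{-1/2}+e^{-3/2}\approx0.83$ for every $n$.

### 4.2 Exact Width under Monotone Response

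Suppose that $Y$ measures harm and that delaying treatment never helps on average. For constant $\theta$ the width can then be found exactly. Let $e_m(\theta)$ be the error of the best uniform approximation to $p^\theta$ on $[0,1]$ by polynomials of degree at most $m$.

**Proposition 1 (Exact Width).** *Let $\theta>0$ be constant and $m\ge1$. Among models in which $\mathbb E(Y_t\mid U)$ is nondecreasing in $t$, the worst-case width of the identified set is $2e_m(\theta)$.*

The number $e_m(1/2)$ equals the error of the best approximation to $|x|$ on $[-1,1]$ with degree $2m$. Bernstein (1914) proved that $2m$ times this error converges to a constant $\beta$, whose value is $0.2801\ldots$ (Varga and Carpenter, 1985). Under monotone response, the worst-case width for halving the hazard is therefore asymptotic to $\beta/m$.

## 5 Conclusion

Under shared confounding, matched sets identify the effect of multiplying the treatment hazard exactly when the multiplier is a nonincreasing integer that does not exceed the set size. For $m\ge b$, the function $\rho$ gives the order of both the worst-case identification error and the minimax risk.

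These are worst-case results, and the identified set at a particular distribution can be narrower. The constants in $H_q$ were chosen to simplify the proof, so $H_{\rm PL}$ is the usable choice for small sets. Confounders that vary within a set are not covered. It remains open whether estimation can adapt to an unknown degree of positivity, and what the exact width is without monotone response.

## Appendix A: Proofs

Constants $c,C>0$ depend only on $a,b$ unless stated otherwise, and may change from line to line.

For a fixed value of $U$, let $P$ be the law of one record and $P^t=P(\cdot\mid X>t)$. Let $\psi(P)$ be the conditional value of the estimand. Put $S(t)=\mathbb P(T\ge t\mid U)$, $\Lambda=-\log S$ and $\mu(t)=\mathbb E(Y_t\mid U)$. Assumptions 1 and 2 give $\mathbb E(Y\mid X,U)=\mu(X)$. For $t<\tau$ with $S(t)>0$, put
$$V(t)=\mathbb E\{\mu(T(\theta)\wedge\tau)\mid T(\theta)>t,U\},$$
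and put $V(\tau)=\mu(\tau)$. Then $0\le V\le1$ and $V(0)=\psi(P)$. For a signed measure $Q$, $\|Q\|$ denotes the total mass of $|Q|$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Fix $U$. Consider a run with a bounded number of steps whose initial pool is i.i.d. from $P$. Between steps, independent draws from $P^t$ may be added, where $t$ is the current time. The decision to add may depend on the removed records and on independent randomization. Then the final values satisfy*
$$|\mathbb EH-\psi(P)|\le\mathbb E|W| .$$

*Proof.* Let $G(t)=\exp(-\int_0^t\theta\,d\Lambda)$. On $\{S>0\}$ we have $d(GV)=-\mu\theta G\,d\Lambda$, so $dV=\theta(V-\mu)\,d\Lambda$. Hence, for every integer $r\ge1$,
$$-d(S^rV)=\Big\{\frac\theta r\mu+\Big(1-\frac\theta r\Big)V\Big\}\,rS^r\,d\Lambda .$$
Integrate from $t$ to $\tau$, or to the first zero of $S$ if that comes sooner. In both cases $S^rV$ tends to $S(\tau)^r\mu(\tau)$ at the upper limit.

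The smallest time among $r$ draws from $P^t$ has law $rS^r\,d\Lambda/S(t)^r$ on $(t,\tau)$, and mass $\{S(\tau)/S(t)\}^r$ at $\tau$. Dividing the integrated identity by $S(t)^r$ therefore gives
$$V(t)=\mathbb E\{\alpha Y+(1-\alpha)V(X)\},$$
where $(X,Y)$ is the record removed in (1).

Given this record, with $X<\tau$, the other $r-1$ records are i.i.d. from $P^X$. By induction, the pool is always i.i.d. from $P^t$ given the removed records and past decisions. So $H+WV(t)$ is a bounded martingale that starts at $\psi(P)$. The claim follows from $0\le V\le1$. ∎

*Sufficiency.* Treatment times avoid any fixed null set almost surely, so we may assume that $\theta$ is nonincreasing with values in $\{1,\dots,m\}$. If some subject is untreated, the final $W$ is zero. Otherwise, let $u_r$ be the time removed when the pool size is $r$. The map $r\mapsto\theta(u_r)$ is nondecreasing from $\{1,\dots,m\}$ into itself, so it has a fixed point. The corresponding factor $1-\theta(u_r)/r$ is zero. Thus the final $W$ is always zero, and Lemma 1 gives $\mathbb EH_{\rm PL}=\psi(\theta)$.

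Necessity uses two more lemmas, which also serve for Theorems 3 and 4. Write $\mathbb N_0=\mathbb N\cup\{0\}$.

**Lemma 2.** *For every integer $N\ge b$ there are finitely supported probability measures $\nu_0,\nu_1$ on $[1,4N^2]$, with equal moments of orders $0,\dots,N$, such that*
$$\Big|\int x^\gamma\,d(\nu_1-\nu_0)\Big|\ge c\,\operatorname{dist}(\gamma,\mathbb N_0)\qquad\text{for all }|\gamma|\le b .$$

*Proof.* Let the $x_i$ be the $N+2$ points $1$, $2$ and $4j^2$, $1\le j\le N$. Put
$$c_i=x_i\prod_{k\ne i}\frac{x_k}{x_k-x_i},\qquad Z=\sum_i\frac{\xi_i}{x_i},$$
where the $\xi_i$ are independent standard exponential variables. Partial fractions applied to the Laplace transform show that $Z$ has density $\sum_ic_ie^{-x_iz}$. As a convolution of $N+2$ bounded densities, this density is $O(z^{N+1})$ at zero.

Direct integration for $\operatorname{Re}\gamma<0$, followed by analytic continuation, gives
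$$\sum_ic_ix_i^\gamma=\frac{\mathbb EZ^{-\gamma-1}}{\Gamma(-\gamma)},\qquad \operatorname{Re}\gamma<N+1 .\tag{7}$$
This vanishes at $\gamma=0,\dots,N$.

The variable $Z$ dominates a standard exponential variable and has mean below $2$. Hence $\mathbb P(1/4\le Z\le8)\ge1/2$, and the numerator in (7) is at least $8^{-b-1}/2$ for $|\gamma|\le b$. The zeros of the entire function $1/\Gamma(-\gamma)$ are simple and form the set $\mathbb N_0$. So (7) has modulus at least $c\operatorname{dist}(\gamma,\mathbb N_0)$ on $[-b,b]$.

It remains to bound $\sum_i|c_i|$. We have
$$\prod_{k\le N,\,k\ne j}\frac{k^2}{|k^2-j^2|}=\frac{2(N!)^2}{(N-j)!\,(N+j)!}\le2 .$$
The coefficient at $4j^2$ therefore has modulus at most
$$4j^2\cdot2\cdot\frac1{4j^2-1}\cdot\frac2{4j^2-2}\le\frac3{j^2}.$$
The coefficients at $1$ and $2$ have modulus at most $2\prod_{k\ge1}\{1-1/(2k^2)\}^{-1}<\infty$. Thus $\sum_i|c_i|$ is bounded by an absolute constant.

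The positive and negative parts of the signed measure with masses $c_i$ at $x_i$ have equal total mass. Normalizing them gives $\nu_1$ and $\nu_0$. ∎

**Lemma 3.** *Let $N,\nu_0,\nu_1$ be as in Lemma 2, and let $0<\varepsilon\le1/(4N^2)$. There are record laws*
$$P_x=P_1+\varepsilon(x-1)Q,\qquad 1\le x\le4N^2,\qquad\|Q\|=2,$$
*compatible with Assumptions 1–3, such that*
$$\Big|\int\psi(P_x)\,d(\nu_1-\nu_0)(x)\Big|\ge c\rho(1/\varepsilon).$$

*Proof.* Take $Y_t=\mathbb 1(t=\tau)$, so that $\psi(P)=\exp(-\int_0^\tau\theta\,d\Lambda)$. We use two families, each of the stated affine form.

For the first, fix $s\in\mathcal G$. Let $X$ be uniform on $(s,s+h)$ with probability $1-\varepsilon x$, and equal to $\tau$ otherwise. On this interval the hazard is at most $1/(h\varepsilon)$ and integrates to $-\log(\varepsilon x)$. Since $s$ is a Lebesgue point,
$$\psi(P_x)\to\varepsilon^{\theta(s)}x^{\theta(s)}\qquad(h\to0).$$
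For $\gamma\ge a$ we have $\operatorname{dist}(\gamma,\mathbb N_0)\ge\min(a,1)\operatorname{dist}(\gamma,\mathbb N)$. By Lemma 2, the limiting separation is at least $c\,\varepsilon^{\theta(s)}\operatorname{dist}\{\theta(s),\mathbb N\}$.

For the second, fix $s<t$ in $\mathcal G$ with $\theta(s)<\theta(t)$. Let $X$ be uniform on $(s,s+h)$ with probability $1-\varepsilon x$, uniform on $(t,t+h)$ with probability $\varepsilon(x-1)$, and equal to $\tau$ with probability $\varepsilon$. The hazard integrates to $-\log(\varepsilon x)$ on the first interval and to $\log x$ on the second. The same argument gives
$$\psi(P_x)\to\varepsilon^{\theta(s)}x^{\theta(s)-\theta(t)} .$$
The exponent of $x$ is negative, so the limiting separation is at least $c\,\varepsilon^{\theta(s)}\{\theta(t)-\theta(s)\}$.

If $\rho(1/\varepsilon)>0$, then by (2) some choice of family and of times makes the limit at least $c\rho(1/\varepsilon)/3$. Take $h$ small enough. If $\rho(1/\varepsilon)=0$, any member of the first family will do. ∎

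Taking $U=x\sim\nu_i$ defines two models. Under model $i$, a set has law $\mathbf P_i=\int P_x^{\otimes m}\,d\nu_i(x)$. Since $P_x^{\otimes m}$ is a polynomial of degree $m$ in $x$,
$$\mathbf P_0=\mathbf P_1\qquad\text{whenever }N\ge m .\tag{8}$$

*Necessity.* If $\rho\not\equiv0$, then Lemma 3 and (8), with $N\ge\max(m,b)$, give $w_m(\theta)>0$.

If $\rho\equiv0$, then $\theta$ is nonincreasing and integer valued on $\mathcal G$. Suppose that it takes a value $k>m$ on a set of positive measure. Then it equals $k$ almost everywhere on some interval. Let $X$ be uniform on that interval with probability $1-p$ and equal to $\tau$ otherwise, and let $Y_t=\mathbb 1(t=\tau)$. The conditional estimand is $p^k$.

A finite difference of order $m+1$ at points of $(0,1)$ annihilates polynomials of degree at most $m$. It does not annihilate $p^k$, whose derivative of order $m+1$ is positive. Its normalized positive and negative parts are two laws for $U=p$ that give the same law of the records and different estimands. ∎

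### A.2 Proof of Theorem 2

Put $r_*=\lceil b\rceil$. We first make the fixed-point argument quantitative.

**Lemma 4.** *Let $r_1,\dots,r_J$ be integers whose last $r_*$ terms are $r_*,r_*-1,\dots,1$ and whose other terms are at least $r_*$. Put $\sigma=\sum_j1/r_j$. For all $t_1<\dots<t_J$ in $\mathcal G$,*
$$\Big|\prod_{j=1}^J\Big(1-\frac{\theta(t_j)}{r_j}\Big)\Big|\le C\rho(e^\sigma).$$

*Proof.* For $1\le r\le r_*$ write $u_r=t_{J+1-r}$, and put $D=\max_r\delta(u_r)$. We claim that the product of the last $r_*$ factors has modulus at most $CD$. Each factor has modulus at most $1+b$, so the claim holds if $D\ge1/2$.

Suppose that $D<1/2$, and let $k_r\in\{1,\dots,r_*\}$ be the positive integer nearest to $\theta(u_r)$. For $r<r'$ we have $u_{r'}<u_r$, so
$$k_r-k_{r'}\le|k_r-\theta(u_r)|+\{\theta(u_r)-\theta(u_{r'})\}+|\theta(u_{r'})-k_{r'}|\le\delta(u_r)+\delta(u_{r'})<1 .$$
Thus $r\mapsto k_r$ is nondecreasing and has a fixed point $r$. At that point $|1-\theta(u_r)/r|\le D$, which proves the claim.

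Next, for $s\le t$ in $\mathcal G$ and $x\ge1$,
$$\delta(t)\le\rho(x)\,x^{\theta(s)} .\tag{9}$$
If $\theta(s)\ge\theta(t)$, this follows from (2) at $t$. Otherwise, $\operatorname{dist}\{\theta(t),\mathbb N\}\le\operatorname{dist}\{\theta(s),\mathbb N\}+\theta(t)-\theta(s)$. This gives $\delta(t)\le\delta(s)$, and (9) follows from (2) at $s$.

Let $\theta_*=\min\{\theta(t_j):j\le J-r_*+1\}$. By (9), $D\le\rho(e^\sigma)e^{\theta_*\sigma}$. The first $J-r_*$ factors lie in $[0,1]$, and their product is at most
$$\exp\Big(-\theta_*\sum_{j\le J-r_*}\frac1{r_j}\Big)\le Ce^{-\theta_*\sigma}.$$
Multiplying the bounds proves the lemma. ∎

We now condition on $U$. All constants are uniform in $U$, so the bounds can be averaged at the end.

*Step 1: the product-limit statistic.* The final weight is zero unless all subjects are treated. In that case Lemma 4 applies with $\sigma\ge\log m$. Lemma 1 then gives the bias bound.

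In any of our runs, the steps with pool size at least $r_*$ have $\alpha\in[0,1]$. Together they contribute at most $1$ to $H$, and they leave $W\in[0,1]$. Fewer than $r_*$ steps remain, so $|H|\le C$.

*Step 2: the mean of a refill weight.* Consider a refill at level $r$, and condition on all records in the initial pool and in earlier batches. Write $d=d_r$ and $s=S(t)$. The $B_k$ are independent with mean $z=1-(1-s)^\ell$. Write $z=\sin^2\omega$.

Factoring the Chebyshev polynomial $\sin(d\omega)/\sin\omega$ over its roots $\cos\omega=\cos(j\pi/d)$ gives
$$\prod_{j=1}^{d-1}\Big(1-\frac z{\sin^2(j\pi/d)}\Big)=\frac{\sin^2(d\omega)}{d^2\sin^2\omega},\qquad\prod_{j=1}^{d-1}\sin\frac{j\pi}d=\frac d{2^{d-1}} .\tag{10}$$
So $F$ has conditional mean
$$f_r(s)=\Big\{(1-z)\frac{\sin^2(d\omega)}{d^2z}\Big\}^A\in[0,1].$$
Put $M=mq^4$. Since $(1-z)/z\le1/(\ell s)$ and $d^2\ell\ge M/(32r^4)$,
$$f_r(s)\le\Big(\frac{32r^4}{Ms}\Big)^A .\tag{11}$$

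The weight $F$ depends only on the indicators $\mathbb 1(X>t)$ in the batch, and it equals $1$ when they all vanish. Given any other configuration of these indicators, the added record $O^*$ has law $P^t$. Hence, for bounded $g$ and under the same conditioning,
$$\mathbb EF=f_r(s),\qquad\mathbb E\{(1-F)g(O^*)\}=\{1-f_r(s)\}\int g\,dP^t .\tag{12}$$

*Step 3: an ideal run.* Define a run that starts from $m_0$ records and tosses a coin at each scheduled refill. At level $r$ the coin fails with probability $f_r\{S(t)\}$. On success, the run adds an independent draw from $P^t$. After the first failure it makes no more refills. Let $H^\circ$ and $W^\circ$ be its final values.

The batches are independent, so we can apply (12) to one batch at a time, starting with the last. This shows that the $i$th term of (6) has expectation
$$\mathbb E\{H^\circ\,\mathbb 1(\text{exactly $i-1$ refills are made})\}.$$
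Summing over $i$ gives $\mathbb EH_q=\mathbb EH^\circ$. By Lemma 1,
$$|\mathbb EH_q-\psi(P)|\le\mathbb E|W^\circ| .\tag{13}$$

*Step 4: early failure is unlikely.* A step from time $t$ with pool size $k\ge2A$ satisfies
$$\mathbb E\{S(X)^{-A}\mathbb 1(X<\tau)\}\le S(t)^{-A}\int_0^1kv^{k-1-A}\,dv=\frac{S(t)^{-A}}{1-A/k}\le S(t)^{-A}e^{A/k+A^2/k^2},$$
conditionally on the removed records and past coins.

Fix a refill at level $r$. On the event that the ideal run reaches it, the preceding pool sizes form a deterministic sequence. Each size is at least $r\ge2A$ and occurs at most five times. The squared reciprocals of these sizes have a bounded sum, and their reciprocals sum to at most
$$\sum_{k=r}^{m_0}\frac1k+4\sum_{k=r}^q\frac1k\le\log\frac{m_0q^4}{(r-1)^5}\le\log\frac{32M}{r^5}.$$
Iterating the one-step bound gives
$$\mathbb E\{S(t)^{-A}\mathbb 1(\text{this refill is reached})\}\le C(M/r^5)^A .$$
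There are four refills at each level. By (11),
$$\mathbb P(\text{the first failure is at level }r)\le Cr^{-A}.\tag{14}$$

*Step 5: the bias.* If the ideal run stops at $\tau$, then $W^\circ=0$. Otherwise it exhausts its pool, and Lemma 4 applies because $r_0>r_*$.

If the first failure is at level $r$, every size up to $m_0$ has been used, and each size in $(r,q]$ has been used five times. Thus
$$\sigma\ge\log m_0+4\log\frac{q+1}{r+1}\ge\log\frac M{32r^4}.$$
Lemma 4 and (3) give $|W^\circ|\le Cr^{4b}\rho(M)$. If no coin fails, the same bound holds with $r=r_0$. By (14) and $A\ge4b+2$,
$$\mathbb E|W^\circ|\le C\rho(M)\Big(r_0^{4b}+\sum_{r\ge r_0}r^{4b-A}\Big)\le C\rho(M).$$
Together with (13), this proves the bias bound.

*Step 6: the size.* All runs in (6) share the steps with pool size greater than $q$. After these steps the total $H_0$ lies in $[0,1]$, and the weight satisfies
$$0\le W_0\le\exp\Big(-a\sum_{k=q+1}^{m_0}\frac1k\Big)\le(4q/m)^a .$$
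The argument of Step 1 gives $|H^{(i)}-H_0|\le CW_0$.

Since $|1-B_k/z_k|\le1/z_k$, the second identity in (10) gives $|F|\le4^{A(d_r-1)}$. Hence $|F|+|1-F|\le4^{Ad_r}$. The coefficients in (6) sum to $1$. Their absolute values sum to at most the product of the bounds $4^{Ad_r}$ over all refills, which is at most $4^{8q^4}$ by (4). Therefore
$$|H_q|\le1+C(q/m)^a4^{8q^4}\le1+Cm^{-a}e^{12q^4}.\qquad∎$$

### A.3 Proof of Theorem 3

For the lower bound, apply Lemma 3 with $N=m$ and $\varepsilon=1/(4m^2)$, and use (8) and (3).

For the upper bound, note that two models with the same law of the records give every statistic the same mean. So $w_m(\theta)$ is at most twice the worst-case bias of any statistic. Let $q=\lfloor(m/16)^{1/4}\rfloor$. If $q\ge r_0$, then $mq^4\ge m^2/256$, and the bound follows from Theorem 2 for $H_q$ and (3). Otherwise $m\le C$, and $H_{\rm PL}$ has bias at most $C\rho(m)\le C\rho(m^2)$. ∎

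### A.4 Proof of Theorem 4

Write $M_n=m\min\{m,\log n\}$.

*Upper bound.* If $\rho\equiv0$, the average of $H_{\rm PL}$ is unbiased and has risk at most $Cn^{-1/2}$. Otherwise $\rho(1)>0$. Put
$$\eta=\frac a{2a+4b},\qquad q=\Big\lfloor\min\Big(\frac m{16},\frac{\eta\log n}{12}\Big)^{1/4}\Big\rfloor .$$
If $q<r_0$, then $M_n\le Cm$, and the average of $H_{\rm PL}$ attains the stated rate.

If $q\ge r_0$, then $mq^4\ge cM_n$. By Theorem 2 and (3), the average of $H_q$ has risk at most
$$C\rho(M_n)+n^{-1/2}+Cm^{-a}n^{\eta-1/2}.$$
When $m^a\ge n^\eta$, the last term is at most $Cn^{-1/2}$. When $m^a<n^\eta$, (3) gives
$$\rho(M_n)\ge\rho(1)m^{-2b}\ge\rho(1)n^{-2b\eta/a}=\rho(1)n^{\eta-1/2},$$
so the last term is at most $C\rho(M_n)/\rho(1)$. These estimators do not use $U$, so the bound also holds when $U$ is recorded.

*Lower bound with $U$ unobserved.* We use Le Cam's inequality. If two models have estimands differing by $\Delta$, and their sample laws are at total variation distance $v$, then every estimator has risk at least $\Delta(1-v)/2$ under one of them.

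First take $Y_t=U$, with $U$ Bernoulli of mean $1/2$ or $1/2+1/(4\sqrt n)$, and with a fixed law of $T$. The Kullback–Leibler divergence of the second sample law from the first is at most $1/4$. Pinsker's inequality gives $\mathcal R_{n,m}(\theta)\ge cn^{-1/2}$.

Next put $N=\max\{\lceil b\rceil,\lceil\log_2(2n)\rceil\}$, so that $N\le C\log n$. If $N>m$, then $m^2\le CM_n$. The pair of models in the proof of Theorem 3 then gives $\mathcal R_{n,m}(\theta)\ge c\rho(M_n)$.

If $N\le m$, apply Lemma 3 with $\varepsilon=1/(48mN)$. Since $1/\varepsilon\le CM_n$, the two estimands differ by at least $c\rho(M_n)$. Expand $\{P_1+\varepsilon(x-1)Q\}^{\otimes m}$ in powers of $\varepsilon(x-1)$, which lies in $[0,N/(12m)]$. The coefficient of the $k$th power has norm at most $\binom mk2^k$, and the powers up to $N$ cancel between the two models. Using $\binom mk\le(em/k)^k$,
$$\|\mathbf P_1-\mathbf P_0\|\le\sum_{k>N}\binom mk\Big(\frac N{6m}\Big)^k\le\sum_{k>N}\Big(\frac e6\Big)^k\le2^{-N}\le\frac1{2n}.$$
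The laws of $n$ sets are therefore at total variation distance at most $1/4$. Le Cam's inequality gives $\mathcal R_{n,m}(\theta)\ge c\rho(M_n)$.

*Lower bound with $U$ recorded.* Each pair above consists of two mixing laws $\nu_0,\nu_1$ on finitely many types of set, with estimands $\psi_0,\psi_1$. Let $U$ be uniform on $[0,1]$, and divide this interval into $K$ equal cells. Under hypothesis $i$, assign each cell a type drawn independently from $\nu_i$. Every assignment defines a model. Its estimand is an average over the cells, and differs from $\psi_i$ by at most $K^{-1/2}$ in expectation over the assignment.

With probability at least $1-n^2/K$, the $n$ values of $U$ lie in distinct cells. Given any such values, the records have law $\mathbf P_i^{\otimes n}$ after averaging over assignments. So the averaged law of all the data is within total variation distance $n^2/K$ of a law under which the values of $U$ are independent of the records.

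We may restrict attention to estimators with values in $[0,1]$. Each two-point bound above then holds with $U$ recorded, up to an error of at most $n^2/K+K^{-1/2}$. Let $K\to\infty$. ∎

### A.5 Proof of Proposition 1

For $v\in[0,1]$, the set $\{t\in[0,\tau]:\mu(t)>v\}$ is empty or an interval containing $\tau$. Let $p(v,U)$ be the conditional probability that $X$ lies in it. For every constant $\gamma>0$, the corresponding probability for $T(\gamma)\wedge\tau$ is $p(v,U)^\gamma$. Integrating over $v$ and $U$ gives
$$\psi(\gamma)=\int_0^1p^\gamma\,d\nu(p)$$
for a probability measure $\nu$ that does not depend on $\gamma$.

By Theorem 1, two models with the same law of the records share $\psi(1),\dots,\psi(m)$. Their measures $\nu$ therefore give the same integral to every polynomial of degree at most $m$. Subtracting the best such polynomial from $p^\theta$ shows that their estimands differ by at most $2e_m(\theta)$.

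Conversely, suppose that $e_m(\theta)>0$. By the Hahn–Banach and Riesz representation theorems, there is a signed measure of norm $2$ on $[0,1]$ that annihilates these polynomials and integrates $p^\theta$ to $2e_m(\theta)$. It annihilates constants, so its positive and negative parts are probability measures.

Use these two measures as laws for $U=p$. Let $X$ equal $\tau$ with probability $p$ and be uniform on $(0,\tau)$ otherwise, and let $Y_t=\mathbb 1(t=\tau)$. Both models have monotone response and give the same law to the records. Their estimands differ by $2e_m(\theta)$. ∎
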